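# Minimum Bit Error Rate is Convex at High SNR, but Has No Universal Threshold Beyond One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract— In the AWGN channel, the bit error rate (BER) of the maximum likelihood detector is known to be convex in the SNR above a threshold set by the dimensionality and the minimum distance. That detector does not minimize the BER. Convexity is studied here for the one that does, the bitwise maximum a posteriori detector, with equiprobable symbols and arbitrary constellations and bit mappings. Its BER is shown to be convex at sufficiently high SNR for every constellation: above an explicit SNR, convexity can fail only in exponentially narrow windows, whose number is bounded in terms of the dimensionality and size. However, such windows occur at arbitrarily high SNR for a given minimum distance, already with four points in the plane. Explicit window-free thresholds are obtained for one-dimensional and equal-energy constellations. In the plane, the threshold stays bounded under small perturbations of the constellation if and only if no bit alternates on four points of the boundary of an empty disc or half-plane.**

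## I. INTRODUCTION

Convexity of an error rate curve determines what can be done with it in system design. If the curve is convex in the SNR, power allocation is a convex problem [1], and a transmitter gains nothing by alternating between two power levels. If it is not, time sharing can lower the error rate. Convexity in the noise power plays a similar role for a jammer [2].

For binary detection, these properties were analyzed in [2]. The symbol error rate of the maximum likelihood (ML) detector was treated for arbitrary constellations in [3], and its complete monotonicity in [4]. Loyka, Kostina and Gagnon [5] proved that the bit error rate (BER) of this detector is convex at high SNR for any constellation and bit mapping. Their threshold is universal, in that it involves only the dimensionality and the minimum distance. Other decoders and noise densities were considered in [6]. The arguments of [3]–[6] differentiate the noise density over decision regions that do not depend on the SNR.

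The ML detector, however, minimizes the symbol error rate and not the BER. The minimum BER is attained by the bitwise maximum a posteriori (MAP) detector, whose decision regions move with the SNR. Exact expressions are available for some small constellations [7][8], and it was observed in [8] that the decision thresholds of PAM can merge at low SNR. We are not aware of a general convexity result for this detector. Its BER is the lower envelope of the BER curves of all fixed detectors, and a minimum of convex functions need not be convex. We therefore ask whether the minimum BER is convex at high SNR and, if so, what determines the threshold.

We answer this for equiprobable symbols. First, we show that there is no universal threshold in two or more dimensions: convexity is lost when a planar decision boundary reconnects through a saddle point, and this can happen at any SNR. Next, we prove that every constellation nevertheless has a finite threshold. Above an explicit SNR, all failures lie in a bounded number of exponentially narrow windows. We then give explicit thresholds for one-dimensional constellations, for equal-energy constellations and for those with a positive geometric margin. We also characterize the planar constellations whose threshold stays bounded under perturbation. Finally, we consider convexity in the noise power.

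## II. SYSTEM MODEL

We use the channel model of [5],

$$\mathbf r=\mathbf s+\boldsymbol\xi,\qquad \boldsymbol\xi\sim\mathcal N(\mathbf 0,\sigma_0^2\mathbf I). \tag{1}$$

Throughout, $\mathbf s$ is uniform on $M=2^k\ge2$ distinct points $\mathbf s_1,\dots,\mathbf s_M\in\mathbb R^n$, labeled one-to-one by the strings of $k$ bits. The points may be the codewords of a code. Let $\gamma=1/\sigma_0^2$ be the SNR, and let $d=\frac12\min_{i\ne j}|\mathbf s_i-\mathbf s_j|$, which is denoted $d_{\min}$ in [5]. Results are stated mostly in terms of the scale-invariant SNR $\Gamma=\gamma d^2$, so no energy normalization is imposed unless indicated. The likelihood of $\mathbf s_i$ is

$$p_i=(\gamma/2\pi)^{n/2}e^{-\gamma|\mathbf r-\mathbf s_i|^2/2}. \tag{2}$$

Fix a bit position. Set $\epsilon_i=+1$ or $-1$ according to whether this bit of $\mathbf s_i$ is 0 or 1, and define

$$f_\pm=\sum_{i:\,\epsilon_i=\pm1}p_i,\qquad g(\mathbf r,\gamma)=f_+-f_-. \tag{3}$$

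The bitwise MAP detector decides by the sign of $g$, and we call $\{\mathbf r:g=0\}$ the *boundary* of the bit. With $\langle\cdot\rangle$ denoting the average over the $k$ positions, the minimum BER is

$$B(\gamma)=\frac1M\Big\langle\int\min(f_+,f_-)\,d\mathbf r\Big\rangle=\frac12-\frac1{2M}\Big\langle\int|g|\,d\mathbf r\Big\rangle. \tag{4}$$

It is non-increasing in $\gamma$, since a receiver can always add noise.

Given $\mathbf r$ and the value of the bit, the transmitted point has posterior probabilities $\mu_i=p_i/f_{\epsilon_i}$. Denote the means, covariance matrices and entropies (in nats) of these two distributions by $\mathbf m_\pm$, $\mathbf C_\pm$ and $H_\pm$. A dot stands for $\partial/\partial\gamma$, and $\nabla$ for the gradient in $\mathbf r$. From (2), $\nabla p_i=\gamma(\mathbf s_i-\mathbf r)p_i$ and $\dot p_i=p_i(\ln p_i+c)/\gamma$, with $c$ independent of $i$. On the boundary, where $f_+=f_-=f$, this gives

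$$\nabla g=\gamma f\,(\mathbf m_+-\mathbf m_-),\qquad \dot g=f\,(H_--H_+)/\gamma. \tag{5}$$

The boundary moves with normal speed $|\dot g|/|\nabla g|$. Thus it moves where the two entropies differ, and it moves fast where the two means nearly coincide. Finally, we write $\rho=\min_i|\mathbf r-\mathbf s_i|$.

## III. CONVEXITY OF THE BER UNDER ML DETECTION

The known result for the BER $B_{ML}$ of the ML detector serves as our point of reference.

**Theorem 1 (Theorem 4 and Corollary 5.1 in [5]):** For any constellation and bit mapping, $B_{ML}$ is convex in the SNR and in the noise power when, respectively,

$$\Gamma\ge n+\sqrt{2n},\qquad \Gamma\ge n+2+\sqrt{2(n+2)}. \tag{6}$$

The two detectors perform almost identically at high SNR. As shown in the Appendix,

$$0\le B_{ML}-B\le\Pr\{|\boldsymbol\xi|^2\ge4d^2/3\}. \tag{7}$$

Up to powers of $\Gamma$, this gap is at most of order $e^{-2\Gamma/3}$, while both error rates are of order $e^{-\Gamma/2}$. Any departure of $B$ from a convex curve at high SNR is therefore small. This does not determine the sign of its second derivative, as we show next.

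## IV. NON-CONVEXITY OF THE MINIMUM BER

**Theorem 2:** Let $n\le2$. Suppose that, at SNR $\gamma_0$, the boundary of some bit has a point where $\mathbf m_+=\mathbf m_-$ and $H_+\ne H_-$. If $n=2$, suppose also that $\det(\mathbf C_+-\mathbf C_-)<0$ there. Then

$$\lim_{h\to0}\frac{B(\gamma_0+h)+B(\gamma_0-h)-2B(\gamma_0)}{h^2}=-\infty, \tag{8}$$

so that $B$ is not convex in any neighborhood of $\gamma_0$.

**Proof:** See Appendix.

For $n=1$, this covers the merging of two thresholds noted in [8]. As an example, the last bit of 8-PAM with the binary reflected Gray mapping reads 01100110. At the origin, $\nabla g=0$ by symmetry, and $g$ is proportional to $(1-q)(1-q^3-q^4-q^5)$ with $q=e^{-4\Gamma}$. This has a simple zero at $\Gamma\approx0.070$, where (8) therefore holds.

In the plane, the same effect can be placed at any SNR.

**Corollary 2.1:** For any $\gamma_0>0$, the constellation

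$$(1,0),\ \ (0,y),\ \ (-2,0),\ \ (0,-y),\qquad y^2=2+\frac{2}{3\gamma_0}\ln\frac{32}{27}, \tag{9}$$

labeled 00, 01, 10, 11, has $d^2\ge3/4$ and satisfies (8). Consequently, for each $n\ge2$ there are constellations of $2^n$ points, spanning $n$ dimensions, that satisfy (8) at arbitrarily large $\Gamma$.

**Proof:** At $\gamma=\gamma_0$ and $\mathbf r=(-\frac12+\frac{\ln2}{3\gamma_0},\,0)$, the four likelihoods are in the ratio $4:3:2:3$. This point is on the boundary of the second bit, with posteriors $(\frac23,\frac13)$ and $(\frac12,\frac12)$. Both means are zero, the entropies differ, and $\mathbf C_+-\mathbf C_-=\mathrm{diag}(2,-y^2)$. Hence Theorem 2 applies. For $n>2$, append $n-2$ coordinates $\pm1$, each carrying its own bit. The minimum BER is then a weighted average of that of (9) and the smooth BER of BPSK. Q.E.D.

Thus, no condition on $n$, $M$ and $\Gamma$ alone can extend Theorem 1 to the minimum BER of all constellations. At $\gamma_0$, sharing time equally between the SNRs $\gamma_0\pm h$ strictly lowers the BER for small $h$. Since $B$ is continuous in the constellation points, this gain persists for all constellations close enough to (9).

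## V. CONVEXITY OF THE MINIMUM BER AT HIGH SNR

The constellation (9) changes with $\gamma_0$. Our main result shows that a single constellation cannot fail at arbitrarily high SNR, and it limits the failures uniformly. Define

$$\Gamma_0=200\,(n+\ln M). \tag{10}$$

**Theorem 3:** The following hold for any constellation and bit mapping, with lengths and measures taken on the $\Gamma$ axis.

a) For any $\Gamma_1\ge\Gamma_0$, the second derivative of $B$ exists and is positive at all $\Gamma\ge\Gamma_1$ outside a set of measure at most $e^{-\Gamma_1/20}$.

b) There are at most $N(n,M)$ windows $[\Gamma_a,\Gamma_b]$, each satisfying

$$\Gamma_b-\Gamma_a\le\pi nM\,e^{-\Gamma_a/20}, \tag{11}$$

such that $B$ is convex on every subinterval of $[\Gamma_0,\infty)$ that avoids them. The finite number $N(n,M)$ depends only on $n$ and $M$.

c) In particular, $B$ is convex above a finite threshold that depends on the constellation and bit mapping.

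**Proof:** See Appendix.

The proof splits $B''$ into the fixed-region term studied in [5] and a non-positive term due to the motion of the boundary. The latter is exponentially smaller unless the boundary moves exponentially fast. A boundary defined by a fixed number of exponentials can do so only briefly, and only a bounded number of times.

The numerical constants have not been optimized, and the proof gives no explicit value of $N(n,M)$. By Corollary 2.1, the position of the last window cannot in general be bounded in terms of $n$ and $M$.

## VI. EXPLICIT THRESHOLDS AND THEIR STABILITY

For two classes that contain many constellations in use, the windows can be excluded above a simple threshold.

**Theorem 4:** If $n=1$, then $B$ is convex for $\Gamma\ge1$, for any number and spacing of the points and any bit mapping.

**Proof:** See Appendix.

The same threshold applies to rectangular QAM whose two axes are labeled separately. It is below the value $1+\sqrt2$ given by (6) for $n=1$. The 8-PAM example shows that some threshold is needed.

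**Theorem 5:** If $|\mathbf s_i|=1$ for all $i$, then, for any $n$ and any bit mapping, $B$ is convex on the SNR half-line defined by

$$\gamma d^2\ge n+\ln(M/2)+\sqrt{2n+4\gamma}. \tag{12}$$

**Proof:** See Appendix.

This covers PSK, spherical codes, and binary codes with BPSK signaling under bitwise MAP decoding.

For other constellations, a threshold follows from their distance to the degenerate situation of Theorem 2. For a bit position, a point $\mathbf r$ and weights $\lambda_i\ge0$ that sum to one within each of the two classes of the bit, let

$$\boldsymbol\Delta=\sum_i\epsilon_i\lambda_i\mathbf s_i,\qquad D=\sum_i\lambda_i\big(|\mathbf r-\mathbf s_i|^2-\rho^2\big)+(d+\rho)|\boldsymbol\Delta|. \tag{13}$$

The *margin* is $\delta=\inf D/d^2$, taken over all these choices. It is small when points that are almost nearest to some $\mathbf r$ can be averaged within each class to give almost equal means.

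**Theorem 6:** If $\delta>0$, then $B$ is convex for

$$\Gamma\ge\max\{\Gamma_0,\ 8\delta^{-1}\ln M\}. \tag{14}$$

The order $1/\delta$ cannot be improved: when $y^2\le3$, the constellation (9) has $\delta>0$ and satisfies (8) at a point $\Gamma\ge1/(60\delta)$.

**Proof:** See Appendix.

A transmitter reproduces a nominal constellation only approximately, so it is natural to ask whether one threshold serves all nearby constellations. In the plane there is an exact criterion. Call four constellation points an *alternating quadruple* if

- they lie on the boundary of an open disc or half-plane that contains no constellation point, and
- some bit takes alternating values on them, in their order along that boundary.

**Theorem 7:** Let $n=2$, and keep the labels fixed while the points are perturbed within the plane.

a) If there is no alternating quadruple, then all constellations in some neighborhood have convex $B$ above a common threshold.

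b) If there is one, then every neighborhood contains, for each sufficiently large $\gamma_0$, a constellation that satisfies (8).

**Proof:** See Appendix.

Under the usual binary reflected Gray mappings, QPSK and 16-QAM fall under (a). On the other hand, 8-PSK and 64-QAM fall under (b), because the pattern 01100110 appears on the circle and on an outer row, respectively. These two have the explicit thresholds of Theorems 5 and 4, yet arbitrarily small distortions of them have arbitrarily large thresholds. By Theorem 1, this never happens under ML detection.

## VII. CONVEXITY OF THE MINIMUM BER IN NOISE POWER

A jammer controls the noise power $P_N=\sigma_0^2$, so we also record the results in this variable.

**Theorem 8:** The convexity conclusions of Theorems 3, 5, 6 and 7(a) also hold for $B$ as a function of $P_N$, over the same SNR ranges. Wherever (8) holds, $B$ is not convex in $P_N$ in any neighborhood of $1/\gamma_0$.

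**Proof:** The proofs of those theorems establish the sign of $(\gamma^2B')'$, and $d^2B/dP_N^2=\gamma^2(\gamma^2B')'$. For the second claim, a non-decreasing convex function of $P_N=1/\gamma$ is convex in $\gamma$, which (8) excludes. Q.E.D.

## VIII. REFERENCES

[1] S. Boyd, L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004.

[2] M. Azizoglu, Convexity Properties in Binary Detection Problems, IEEE Trans. Inform. Theory, v. 42, N. 4, pp. 1316–1321, 1996.

[3] S. Loyka, V. Kostina, F. Gagnon, Error Rates of the Maximum-Likelihood Detector for Arbitrary Constellations: Convex/Concave Behavior and Applications, IEEE Trans. Inform. Theory, v. 56, N. 4, pp. 1948–1960, 2010.

[4] A. Rajan, C. Tepedelenlioglu, A New Representation for the Symbol Error Rate, arXiv:1206.3189, 2012.

[5] S. Loyka, V. Kostina, F. Gagnon, Bit Error Rate is Convex at High SNR, Int. Zurich Seminar on Communications, 2010; arXiv:0912.5043.

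[6] S. Loyka, V. Kostina, F. Gagnon, On Convexity of Error Rates in Digital Communications, IEEE Trans. Inform. Theory, v. 59, N. 10, 2013; arXiv:1304.8102.

[7] M. K. Simon, R. Annavajjala, On the Optimality of Bit Detection of Certain Digital Modulations, IEEE Trans. Communications, v. 53, N. 2, 2005.

[8] M. Ivanov, F. Brännström, A. Alvarado, E. Agrell, On the Exact BER of Bit-Wise Demodulators for One-Dimensional Constellations, IEEE Trans. Communications, v. 61, 2013; arXiv:1206.2478.

[9] L. Van Hove, The Occurrence of Singularities in the Elastic Frequency Distribution of a Crystal, Phys. Rev., v. 89, pp. 1189–1193, 1953.

[10] A. J. Wilkie, Model Completeness Results for Expansions of the Ordered Field of Real Numbers by Restricted Pfaffian Functions and the Exponential Function, J. Amer. Math. Soc., v. 9, pp. 1051–1094, 1996.

[11] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

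[12] K. Kurdyka, On Gradients of Functions Definable in O-minimal Structures, Ann. Inst. Fourier, v. 48, pp. 769–783, 1998.

## IX. APPENDIX

Two elementary facts are used repeatedly. First, by Rolle's theorem, a real exponential sum of at most $M$ terms either vanishes identically or has fewer than $M$ real zeros. Second, if the points are ordered by their distances $t_1\le t_2\le\cdots$ from $\mathbf r$, then

$$t_i^2\ge4d^2/3\quad\text{for } i\ge3, \tag{15}$$

because $t_1^2+t_2^2+t_3^2\ge\frac13\sum_{i<j\le3}|\mathbf s_i-\mathbf s_j|^2\ge4d^2$.

**Proof of (7):** For each bit, the excess error probability of the ML detector is the integral of $|g|/M$ over the set where the two detectors disagree. On this set, with the above ordering, $|g|\le\sum_{i\ge2}p_i-p_1\le\sum_{i\ge3}p_i$. Now apply (15) and integrate. Q.E.D.

**Proof of Theorem 2:** Let $h>0$. In the $L_1$ norm, $g(\cdot,\gamma_0\pm h)=g\pm h\dot g+O(h^2)$. Since $|a+b|+|a-b|=2\max(|a|,|b|)$, it follows from (4) that

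$$B(\gamma_0+h)+B(\gamma_0-h)-2B(\gamma_0)=-\frac1M\Big\langle\int\big(h|\dot g|-|g|\big)_+d\mathbf r\Big\rangle+O(h^2). \tag{16}$$

The integral is non-negative for every bit. For the given bit and point, (5) gives $\nabla g=0$ and $\dot g\ne0$. Hence $|\dot g|\ge2c>0$ in a neighborhood of the point, and the integral is at least $ch\,V(h)$, where $V(h)$ is the volume of $\{|g|\le ch\}$ in that neighborhood. It suffices to show that $V(h)/h\to\infty$.

For $n=1$, $g$ vanishes at least to second order, so $V(h)\ge c'\sqrt h$. For $n=2$, the Hessian of $g$ at the point is $\gamma_0^2f(\mathbf C_+-\mathbf C_-)$, which has negative determinant. By the Morse lemma, $g=z_1z_2$ in suitable smooth local coordinates. Therefore $V(h)\ge c'h\ln(1/h)$, as in the logarithmic singularity of Van Hove [9]. Q.E.D.

The remaining proofs rest on the following decomposition.

**Lemma 1:** Let $E_i=\{\mathbf r:\epsilon_ig<0\}$ and $x_i=\gamma|\mathbf r-\mathbf s_i|^2$. For a function $\varphi$, write

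$$I[\varphi(x)]=\frac1M\Big\langle\sum_i\int_{E_i}\varphi(x_i)\,p_i\,d\mathbf r\Big\rangle,$$

so that $B=I[1]$. Then $B$ is continuously differentiable, and

$$B'=-\frac{I[x-n]}{2\gamma},\qquad x_i\ge\Gamma-\ln(M/2)\ \text{ on }E_i. \tag{17}$$

In the sense of distributions,

$$\gamma^{-2}(\gamma^2B')'=B''+2B'/\gamma=A-\tau, \tag{18}$$

where the function $A$ and the non-negative measure $\tau$ are

$$A=\frac{I[(x-n-2)^2-2(n+2)]}{4\gamma^2},\qquad \tau(J)=\frac1M\Big\langle\int\sum_{\gamma\in J:\ g(\mathbf r,\gamma)=0}|\dot g|\ d\mathbf r\Big\rangle.$$

**Proof:** For almost every $\mathbf r$, the distances $|\mathbf r-\mathbf s_i|$ are distinct, so $g(\mathbf r,\cdot)$ has fewer than $M$ zeros. For such $\mathbf r$, the derivative of $|g|$ in $\gamma$ is $\dot g\,\mathrm{sgn}\,g$. Its second derivative is $\ddot g\,\mathrm{sgn}\,g$ plus a point mass $2|\dot g|$ at each zero. Integrate these identities against a test function and then over $\mathbf r$. In (4), the point masses produce $-\tau$.

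For each $\gamma$, the boundary has measure zero, since $g$ is a nonzero analytic function of $\mathbf r$. Hence $B'$ is continuous, and $\epsilon_i\,\mathrm{sgn}\,g=1-2\cdot1_{E_i}$ almost everywhere. As $\int\dot p_i\,d\mathbf r=\int\ddot p_i\,d\mathbf r=0$, the remaining terms reduce to integrals of $\dot p_i$ and $\ddot p_i$ over $E_i$. The formulas for $B'$ and $A$ now follow from

$$\dot p_i=-p_i\,\frac{x_i-n}{2\gamma},\qquad \ddot p_i=p_i\,\frac{(x_i-n)^2-2n}{4\gamma^2}.$$

For the inequality in (17), take $\mathbf r\in E_i$ with $t=|\mathbf r-\mathbf s_i|<d$, the other case being trivial. Some $j\ne i$ has $p_i\le(M/2)p_j$, and $|\mathbf r-\mathbf s_j|\ge2d-t$. Therefore $\ln(M/2)\ge2\gamma d(d-t)\ge\gamma(d^2-t^2)$. Q.E.D.

Since $B'\le0$, the BER is convex on any interval where $\tau\le A\,d\gamma$. The term $A$ is the fixed-region term of [5], and we bound it by the sign argument used there.

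From here through the proof of Theorem 3, scale the constellation so that $d=1$ and $\gamma=\Gamma$. For $\gamma\ge\Gamma_0$,

$$4nM^3\gamma\,10^{n/2}\le e^{\gamma/20}. \tag{19}$$

Indeed, at $\Gamma_0$ the left side is at most $800n^2M^410^{n/2}$ and the right side is $e^{10n}M^{10}$, while $e^{\gamma/20}/\gamma$ increases thereafter.

**Lemma 2:** Let $\gamma\ge\Gamma_0$ and $q_i=(\gamma/2\pi)^{n/2}e^{-\gamma|\mathbf r-\mathbf s_i|^2/20}$. Then

$$A\ge\frac{e^{-\gamma/2}}{4M^2\sqrt\gamma}, \tag{20}$$

and, on the boundary of any bit,

$$(1+\rho^2)|\dot g|\le4e^{-0.6\gamma}\sum_iq_i. \tag{21}$$

**Proof:** By (17), $x_i-n-2\ge0.985\gamma$ on $E_i$. Also $2(n+2)\le0.03\gamma^2$, so $A\ge B/5$. A closest pair of points $i,j$ differs in some bit, and $\int\min(p_i,p_j)\,d\mathbf r=2Q(\sqrt\gamma)$, where $Q$ is the Gaussian tail function. Hence $B\ge2Q(\sqrt\gamma)/(kM)$. Using $k\le M/2$ and $Q(\sqrt\gamma)\ge e^{-\gamma/2}/(3\sqrt\gamma)$ gives (20).

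Next, order the points by distance from a boundary point. Since $g=0$,

$$\dot g=-\tfrac12\sum_{i\ge2}\epsilon_ip_i(t_i^2-t_1^2),\qquad p_1-p_2\le\sum_{i\ge3}p_i.$$

The term $i=2$ has magnitude $\gamma^{-1}p_2\ln(p_1/p_2)\le(p_1-p_2)/\gamma$. By (15),

$$|\dot g|\le\sum_{i\ge3}\Big(\frac1\gamma+\frac{t_i^2}2\Big)p_i\le\sum_{i\ge3}t_i^2p_i.$$

For $i\ge3$ we have $1+\rho^2\le2t_i^2$. Finally, $2t^4e^{-0.45\gamma t^2}$ decreases for $t^2\ge4/3$, so it is at most $4e^{-0.6\gamma}$ there. This gives (21). Q.E.D.

**Lemma 3:** Let $J\subset(\Gamma_0,\infty)$ be an open interval. Suppose that

$$|\dot g|\le e^{\gamma/20}(1+\rho^2)|\nabla g| \tag{22}$$

on the boundary of every bit, for all $\gamma\in J$. Then $\tau\le A\,d\gamma$ on $J$, and $B$ is convex there.

**Proof:** Fix a bit and an open subinterval $J'\subset J$. The set $\Sigma=\{(\mathbf r,\gamma):\gamma\in J',\ g=0,\ \dot g\ne0\}$ is a smooth hypersurface. Its unit normal $(\nu_1,\dots,\nu_n,\nu_\gamma)$ is proportional to $(\nabla g,\dot g)$. The projection of $\Sigma$ along a coordinate axis has Jacobian equal to the magnitude of that component of the normal. By the area formula, (22) and (21),

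$$\int\sum_{\gamma\in J':\,g=0}|\dot g|\,d\mathbf r=\int_\Sigma|\dot g|\,|\nu_\gamma|\,dS\le\sum_{a=1}^n\int_\Sigma4e^{-0.55\gamma}\sum_iq_i\,|\nu_a|\,dS.$$

Apply the area formula to the $a$-th term, now projecting along $r_a$. Points with $\nu_a\ne0$ are simple zeros of $g$ on a line parallel to this axis, and each line has fewer than $M$ of them. The maximum of $q_i$ over $r_a$ integrates to $\sqrt{\gamma/2\pi}\,10^{(n-1)/2}$ over the other $n-1$ coordinates. Therefore

$$\tau(J')\le\int_{J'}nM\sqrt\gamma\,10^{n/2}e^{-0.55\gamma}\,d\gamma\le\int_{J'}A\,d\gamma,$$

where the last step uses (19) and (20). Q.E.D.

**Proof of Theorem 3:** (a) For almost every $\mathbf r$, the sum defining $\tau$ has fewer than $M$ terms. By Lemma 2, each of them satisfies

$$|\dot g|/A\le16M^2\sqrt\gamma\,e^{-\gamma/10}\sum_iq_i.$$

The right side decreases in $\gamma$ for $\gamma\ge5(n+1)$. Since $\int q_i\,d\mathbf r=10^{n/2}$, (19) gives

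$$\int_{[\Gamma_1,\infty)}\frac{\tau(d\gamma)}{A}\le16M^3\sqrt{\Gamma_1}\,10^{n/2}e^{-\Gamma_1/10}\le e^{-\Gamma_1/20}.$$

By (18), $B'$ has locally bounded variation. Hence $B''$ exists almost everywhere and satisfies $B''+2B'/\gamma=A-T$, where $T$ is the density of the absolutely continuous part of $\tau$. By Markov's inequality, the set of $\gamma\ge\Gamma_1$ where $T\ge A$ has measure at most $e^{-\Gamma_1/20}$.

(b) We use the finite length of definable curves, the idea behind Kurdyka's gradient inequality [12]. A set or function is *definable* if it can be described by a first-order formula over the reals using $+,\times,<$ and $\exp$. By Wilkie's theorem [10], this structure is o-minimal. We need two standard consequences [11, Ch. 3, 6, 7].

- *Definable choice.* If $X$ is a definable set of pairs $(\mathbf w,\mathbf r)$, there is a definable function $\mathbf r(\mathbf w)$ on its projection with $(\mathbf w,\mathbf r(\mathbf w))\in X$.
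- *Uniform monotonicity.* If $\mathbf r(S,\gamma)$ is definable, there is an integer $N_1$ with the following property. For every parameter $S$, the domain of $\mathbf r(S,\cdot)$ is a union of at most $N_1$ points and open intervals, and on each of these intervals every coordinate of $\mathbf r(S,\cdot)$ is monotone and continuously differentiable.

Index the points by their labels, fix a bit, and regard the constellation $S\in\mathbb R^{nM}$ as a parameter. The set of triples $(S,\gamma,\mathbf r)$ for which $g=0$ and (22) fails is definable. Choose $\mathbf r(S,\gamma)$ from it, and let $W$ be one of the resulting open intervals for the given $S$.

Differentiating $g(\mathbf r(\gamma),\gamma)=0$ on $W$ gives $|\dot g|\le|\nabla g|\,|\mathbf r'|$. Since (22) fails, it follows that $|\mathbf r'|>e^{\gamma/20}(1+\rho^2)$. Writing $s_{i,a}$ for the $a$-th coordinate of $\mathbf s_i$, we obtain

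$$\int_We^{\gamma/20}\,d\gamma\le\sum_{a=1}^n\sum_{i=1}^M\int_W\frac{|r_a'|\,d\gamma}{1+(r_a-s_{i,a})^2}\le\pi nM,$$

because each $r_a$ is monotone on $W$. Thus $W$ is bounded and its closure satisfies (11).

Take as windows the closures of these intervals and the single points, for all $k$ bits. Their number is bounded in terms of $n$ and $M$. Outside them (22) holds, and Lemma 3 applies.

(c) The windows are bounded and finite in number. Q.E.D.

**Proof of Theorem 4:** Fix a bit, let $\Gamma\ge1$, and let $r$ be a zero of $g$. Set $u_i=\sqrt\gamma(s_i-r)$, so that consecutive $u_i$ differ by at least 2. Split the points into a right side, $u_i\ge0$, and a left side.

Let $b$ be the smallest $u_i$ on the right. The $j$-th point $u$ beyond it has relative likelihood $e^{-z}$, where

$$z=(u^2-b^2)/2\ge2jb+2j^2.$$

The sum of $\epsilon_ie^{-u_i^2/2}$ over this side is therefore $\pm e^{-b^2/2}(1+\theta)$, with $|\theta|\le\sum_{j\ge1}e^{-2j^2}<0.136$. The same holds on the left, with nearest point $-a$. Since the two sums cancel, both sides are nonempty and

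$$|a^2-b^2|\le2\ln(1.136/0.864)<0.55.$$

Together with $a+b\ge2$, this gives $a,b\ge0.86$, and hence $z\ge1.72j+2j^2$. On either side,

$$\sum e^{-z}<0.025,\qquad\sum ze^{-z}<0.091,\qquad\sum z^2e^{-z}<0.34.$$

Rescale the signed weights $\epsilon_ie^{-u_i^2/2}$ to numbers $w_i$ that total $+1$ on the right and $-1$ on the left, and set $U_m=\sum_iw_iu_i^m$. Since $u-b\ge2$, we have

$$u-b\le u\le z,\qquad u^2-b^2=2z,\qquad u^3-b^3\le3uz\le3z^2.$$

Thus the contributions of the right side to $U_1,U_2,U_3$ differ from $b,b^2,b^3$ by less than $0.1$, $0.2$ and $1.05$, respectively. Those of the left side are equally close to $a,-a^2,a^3$. As $a^3+b^3\ge2$,

$$U_1\ge1.8,\qquad|U_2|\le0.95,\qquad U_3\ge-0.1. \tag{23}$$

Let subscripts denote derivatives in $r$. At the zero, $g_r$, $g_{rr}$ and $g_{rrr}$ are proportional to $\gamma^{1/2}U_1$, $\gamma U_2$ and $\gamma^{3/2}(U_3-3U_1)$, with a common nonzero factor. All zeros are thus simple and lie between the extreme constellation points. For $\Gamma>1$ they therefore form finitely many smooth curves $r(\gamma)$.

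From $\dot g=-g_{rr}/(2\gamma^2)$ and (4), integrating between consecutive zeros gives

$$-B'=\frac1{2M}\Big\langle\sum_{\text{zeros}}\gamma^{-2}|g_r|\Big\rangle.$$

Along each curve, $r'=g_{rr}/(2\gamma^2g_r)$, and hence

$$\frac d{d\gamma}\ln\big(\gamma^{-2}|g_r|\big)=-\frac1{2\gamma}\Big(1+\frac{U_3}{U_1}-\frac{U_2^2}{U_1^2}\Big).$$

This is negative by (23), so $B'$ increases. Q.E.D.

**Proof of Theorem 5:** Substituting $\mathbf v=\gamma\mathbf r$ in (4) gives $B=\int wK\,d\mathbf v$, where

$$w(\mathbf v)=\frac1M\Big\langle\min_\pm\sum_{i:\,\epsilon_i=\pm1}e^{\mathbf s_i^T\mathbf v}\Big\rangle,\qquad K=(2\pi\gamma)^{-n/2}e^{-\gamma/2-|\mathbf v|^2/(2\gamma)}.$$

The weight $w\ge0$ does not depend on $\gamma$. The logarithmic derivative $L=\dot K/K$ satisfies $\dot L+2L/\gamma=-(2n+4\gamma)/(4\gamma^2)$. By the Cauchy–Schwarz inequality,

$$B''+\frac{2B'}\gamma=\int wK\Big(L^2-\frac{2n+4\gamma}{4\gamma^2}\Big)d\mathbf v\ge\frac B{4\gamma^2}\Big[\Big(\frac{2\gamma B'}B\Big)^2-2n-4\gamma\Big].$$

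By (17), $-2\gamma B'/B\ge\Gamma-\ln(M/2)-n$, so the bracket is non-negative under (12). The difference of the two sides of (12) is convex in $\gamma$, negative at zero and unbounded above, so (12) defines a half-line. Q.E.D.

**Proof of Theorem 6:** Scale to $d=1$. At a boundary point, use the weights $\lambda_i=\mu_i$ in (13). Since $\max_jp_j\le f$, we have $\gamma(|\mathbf r-\mathbf s_i|^2-\rho^2)/2\le-\ln\mu_i$. Under (14), the first term of $D$ is therefore at most

$$2(H_++H_-)/\gamma\le4\gamma^{-1}\ln M\le\delta/2.$$

Hence $(1+\rho)|\mathbf m_+-\mathbf m_-|\ge\delta/2$, and (5) gives

$$\frac{|\dot g|}{|\nabla g|}\le\frac{2(1+\rho)\ln M}{\gamma^2\delta}\le\frac{1+\rho}{4\gamma}.$$

This implies (22), and Lemma 3 proves convexity.

For the second claim, expanding the squares in (13) shows that, for any constellation,

$$\Big|\sum_i\epsilon_i\lambda_i|\mathbf s_i|^2\Big|\le\sum_i\lambda_i\big(|\mathbf r-\mathbf s_i|^2-\rho^2\big)+2|\mathbf r|\,|\boldsymbol\Delta|. \tag{24}$$

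Consider (9), without rescaling, and let $\eta=y^2-2\le1$. For the second bit, $\sum_i\epsilon_i\lambda_i|\mathbf s_i|^2=-\eta-\Delta_1$. Since $1+2|\mathbf r|\le5+2\rho\le6(d+\rho)$, (24) gives $\eta\le6D$. For the first bit, $|\boldsymbol\Delta|\ge1$, so the same bound holds. Thus

$$\gamma_0d^2\delta\ge\frac{\gamma_0\eta}6=\frac19\ln\frac{32}{27}>\frac1{60}.$$

Finally, $\delta\to0$ as $\gamma_0\to\infty$, since otherwise (14) would contradict (8). Q.E.D.

**Proof of Theorem 7:** (a) By Theorem 6, it suffices to show that the margin is bounded away from zero near the given constellation. Suppose it is not. Then there is a sequence of constellations converging to it, with points $\mathbf r$ and weights $\lambda_i$, along which $D\to0$. Pass to a subsequence on which the bit is fixed, the weights converge, and one of two cases holds.

(i) The points $\mathbf r$ converge. Then every point with positive limiting weight is a nearest point to the limit. All such points lie on the boundary of an empty disc.

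(ii) $|\mathbf r|\to\infty$ and $\mathbf r/|\mathbf r|\to\mathbf e$. Then

$$\frac{|\mathbf r-\mathbf s_i|^2-\rho^2}{2|\mathbf r|}\to\max_j\mathbf e^T(\mathbf s_j-\mathbf s_i),$$

so every point with positive limiting weight maximizes $\mathbf e^T\mathbf s$. All such points lie on the boundary of an empty half-plane.

In both cases $|\mathbf r|/(d+\rho)$ is bounded. By (13) and (24), the limiting weights satisfy

$$\sum_i\epsilon_i\lambda_i\psi(\mathbf s_i)=0\quad\text{for every }\psi(\mathbf s)=c_2|\mathbf s|^2+\mathbf c_1^T\mathbf s+c_0. \tag{25}$$

There is no alternating quadruple, so the signs $\epsilon_i$ of these points change at most twice along the circle or line. On a circle, a chord separates the two classes. On a line, a polynomial of degree at most two has the signs $\epsilon_i$. Either way, some $\psi$ has $\epsilon_i\psi(\mathbf s_i)>0$ whenever $\lambda_i>0$, which contradicts (25).

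(b) Let $\mathbf s_1,\dots,\mathbf s_4$ be the quadruple, in order, with $\epsilon_1=\epsilon_3=+1$ without loss of generality. We first make an arbitrarily small perturbation so that these points lie on a circle and all others lie strictly outside it. For a disc, push the other points outward. For a half-plane, move the four points onto a very large circle tangent to its boundary from inside, at a location that is not a constellation point.

Next, slide $\mathbf s_1$ slightly along the circle, if necessary, so that the diagonals $\mathbf a=\mathbf s_1-\mathbf s_3$ and $\mathbf b=\mathbf s_2-\mathbf s_4$ have different lengths. They cross at a point

$$\alpha\mathbf s_1+(1-\alpha)\mathbf s_3=\beta\mathbf s_2+(1-\beta)\mathbf s_4,\qquad0<\alpha,\beta<1.$$

The intersecting chords theorem gives $\alpha(1-\alpha)|\mathbf a|^2=\beta(1-\beta)|\mathbf b|^2$. Hence the distributions $(\alpha,1-\alpha)$ and $(\beta,1-\beta)$ have different entropies.

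Put the origin at the center of the circle. Write $\mathbf s_i=R\mathbf e_i$ with $|\mathbf e_i|=1$ for $i\le4$, and $|\mathbf s_j|^2=R^2+2\kappa_j$ with $\kappa_j>0$ for $j>4$. For $t=1/\gamma_0$, move the first four points to $\sqrt{R^2-2tu_i}\,\mathbf e_i$. The conditions $g=0$ and $\nabla g=0$ at the origin become the three equations

$$\sum_{i\le4}\epsilon_ie^{u_i}\Big(1,\sqrt{R^2-2tu_i}\,\mathbf e_i\Big)+\sum_{j>4}\epsilon_je^{-\kappa_j/t}(1,\mathbf s_j)=\mathbf 0. \tag{26}$$

Extending $e^{-\kappa_j/t}$ by zero for $t\le0$ makes (26) smooth near $t=0$. At $t=0$ it is solved by $(e^{u_1},\dots,e^{u_4})=(\alpha,\beta,1-\alpha,1-\beta)$. Its Jacobian in $(u_1,u_2,u_3)$ is nonsingular there, since three points of a circle are not collinear. By the implicit function theorem, (26) has a solution continuous in $t$ for all small $t$. The corresponding displacements of the points are $O(t)$.

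As $t\to0$, the two posteriors at the origin tend to $(\alpha,1-\alpha)$ and $(\beta,1-\beta)$. Thus $H_+-H_-$ has a nonzero limit, and

$$\mathbf C_+-\mathbf C_-\to\alpha(1-\alpha)\mathbf a\mathbf a^T-\beta(1-\beta)\mathbf b\mathbf b^T,$$

which has negative determinant because $\mathbf a$ and $\mathbf b$ are linearly independent. Theorem 2 therefore applies for every sufficiently large $\gamma_0$. Q.E.D.
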